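# A Note on Estimating the Entropy of Monotone Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on $\{0,1\}^n$ is monotone if changing a zero to a one never lowers the probability of a string. Rubinfeld and Servedio showed that estimating the entropy of such a distribution takes exponentially many samples. The exponent has remained open, as has the question of whether monotonicity helps at all when the error is small.

We determine the exponent. Additive error $\delta n$ takes $(5/4)^n\,4^{-\delta n}\,2^{o(n)}$ samples for every $0<\delta<\frac12\log_2\frac54$, and a multiplicative factor $\lambda>1$ takes $(1+4^{-\lambda^2})^{n/\lambda^2}\,2^{o(n)}$ samples. We also find the exponent for learning under logarithmic loss. The upper bounds follow from a theorem about arbitrary distributions on bit strings: the number of samples needed for small excess loss per bit is at most exponential in a pointwise form of dual total correlation, with leading constant one.

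## 1 Introduction and Main Result

Entropy estimation is a basic problem in distribution learning, since entropy is the least logarithmic loss that a model of the data can achieve. For an arbitrary distribution on $\{0,1\}^n$, the method of [BDKR05] gives a factor-$\lambda$ approximation from $2^{n/\lambda^2+o(n)}$ samples, provided the entropy is not too small. It gives additive error $\delta n$ from $2^{(1-2\delta)n+o(n)}$ samples. These exponents are optimal without further assumptions [Val11]. We ask how they change under a standard shape constraint.

**Definition 1 (Monotone Distribution).** A distribution $\rho$ on $\{0,1\}^n$ is *monotone* if $\rho(x)\le\rho(y)$ whenever $x\le y$ coordinatewise.

Rubinfeld and Servedio [RS09] showed that uniformity of a monotone distribution can be tested with $\widetilde O(n)$ samples. They also showed that distinguishing entropy at least $0.81n$ from entropy at most $n/2+\log_2 T$ takes $\Omega(\sqrt T)$ samples. For additive error $\delta n$, this is a lower bound of about $2^{(0.155-\delta)n}$. Rubinfeld and Vasilyan [RV20] drew attention to the absence of upper bounds that exploit monotonicity for this and other tasks. They gave such bounds for learning, support size, and distance to uniformity. Their learner uses $2^{n-\Theta(n^{1/5})}$ samples, so it does not improve the generic bounds for entropy.

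Our main result closes this gap. Logarithms are in base two, $H$ is Shannon entropy, and $h$ is the binary entropy function. Sample complexity refers to success probability $2/3$ on every monotone $\rho$. For $r\ge1$, write
$$\kappa_r=\log(1+4^{-r}),\qquad\text{so that}\qquad \kappa_1=\log(5/4)\approx0.322 .$$

**Theorem 1 (Exact Exponents for Monotone Distributions).** *The following hold for fixed $\delta$ and $\lambda$ as $n\to\infty$.*

1. *For $0<\delta<\kappa_1/2$, estimating $H(\rho)$ within $\pm\delta n$ has sample complexity $2^{(\kappa_1-2\delta+o(1))n}$.*
2. *For $\lambda>1$, finding a number in $[H(\rho)/\lambda,\lambda H(\rho)]$, under the promise $H(\rho)\ge\log n$, has sample complexity $2^{(\kappa_{\lambda^2}/\lambda^2+o(1))n}$.*
3. *For $0<\delta<\kappa_1$, finding a distribution $q$ with $\mathrm{KL}(\rho\|q)\le\delta n$ has sample complexity $2^{(\kappa_1-\delta+o(1))n}$.*

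For additive error, monotonicity therefore replaces the domain size $2^n$ by $(5/4)^n$. For a factor-two approximation, it lowers the exponent from $0.25$ to about $0.0014$. These bounds concern samples; our estimators use exhaustive search.

The range of $\delta$ in the first item is sharp. If $\beta$ is the expected fraction of zeros, the chain rule gives $2\beta\le H(\rho)/n\le h(\beta)\le2\beta+\kappa_1$. Estimating $\beta$ from a constant number of samples thus suffices for every $\delta>\kappa_1/2$.

The upper bounds come from a statement that does not involve monotonicity. Write $x_{-A}$ for the coordinates outside $A$. The *dual total correlation* of $X\sim\rho$ is $\mathrm{DTC}(\rho)=H(X)-\sum_iH(X_i\mid X_{-i})$ [Han78]. We use a smoothed, pointwise version.

**Definition 2 (Pointwise Dual Total Correlation).** Let $k=\lfloor\sqrt n\rfloor$. For $x$ in the support of $\rho$, define
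$$\iota_A(x)=\log\frac1{\rho(x_A\mid x_{-A})}\qquad\text{and}\qquad d_\rho(x)=\log\frac1{\rho(x)}-\frac nk\,\mathbb E_{|A|=k}\,\iota_A(x),$$
where $A$ is a uniformly random $k$-subset of $[n]$.

**Theorem 2 (A Small Family of Models).** *For every $\gamma>0$, $n\ge n_0(\gamma)$, and $D\ge0$, there is a family $\mathcal Q$ of distributions on $\{0,1\}^n$ with $\log|\mathcal Q|\le2^{D+\gamma n}$ and the following property. For every distribution $\rho$, some $q\in\mathcal Q$ satisfies*
$$\Pr_{x\sim\rho}\Big[d_\rho(x)\le D\ \text{ and }\ q(x)<\tfrac14\rho(x)^{1+\gamma}\Big]\le n^{-3}.$$

We first deduce Theorem 1.

### Proof of Theorem 1

Let $z(x)$ be the number of zeros of $x$. Define $\nu_r(x)=2^{-\kappa_rn}4^{-rz(x)}$. This is the product distribution in which each bit is zero with probability $\beta_r=1/(1+4^r)$. Its entropy is $(\kappa_r+2r\beta_r)n$.

**Monotonicity bounds $d_\rho$.** Fix a $k$-set $A$ and let $s=k^{-1/2}$. Reveal $x_{-A}$, and then reveal the bits in $A$ one at a time. By monotonicity, each is zero with some conditional probability $p\le1/2$. Convexity in $p$ gives
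$$(1-p)^{1+s}+4^sp^{1+s}\le\max\{1,\cosh(s\ln2)\}\le2^{s^2}.$$
Hence $\mathbb E_\rho\,2^{s(2z(x_A)-\iota_A(x))}\le2$. Apply Jensen's inequality over $A$ and then Markov's inequality. Except with probability $2^{1-k^{1/4}}$,
$$d_\rho(x)\le\log\frac1{\rho(x)}-2z(x)+nk^{-1/4}.\tag{1}$$

**Upper bounds.** Fix $r\ge1$, $0<c\le\kappa_r/r$, and a small $\gamma>0$. Apply Theorem 2 with $D=(c+\gamma)n$. If $d_\rho(x)>D$ and (1) holds, then $\log(1/\rho(x))\ge cn+2z(x)$ for large $n$. Therefore
$$\log\frac1{\nu_r(x)}=\kappa_rn+2rz(x)\le r\log\frac1{\rho(x)}+(\kappa_r-rc)n .$$
Theorem 2 handles the points with $d_\rho(x)\le D$. The exceptional points have total mass $O(n^{-3})$, and $\log(1/\nu_r)=O(n)$ everywhere. So one of the mixtures $\bar q=(q+\nu_r)/2$, with $q\in\mathcal Q$, satisfies
$$\mathbb E_\rho\log(1/\bar q)\le(r+\gamma)H(\rho)+(\kappa_r-rc)n+4 .$$

By Hoeffding's inequality, $2^{(c+3\gamma)n}$ samples estimate the losses of all these mixtures within $\pm1$, with probability $1-o(1)$. Let $\hat q$ minimize the empirical loss, and let $\widehat H$ be its empirical loss plus one. Then
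$$H(\rho)\le\mathbb E_\rho\log(1/\hat q)\le\widehat H\le(r+\gamma)H(\rho)+(\kappa_r-rc)n+6 .$$

- For item 1, take $r=1$ and $c=\kappa_1-2\delta+2\gamma$, and output $\widehat H-\delta n$.
- For item 2, take $r=\lambda^2-2\gamma$ and $c=\kappa_r/r$, and output $\widehat H/\lambda$.
- For item 3, take $r=1$ and $c=\kappa_1-\delta+2\gamma$, and output $\hat q$.

Each output is correct for large $n$, and $\gamma$ is arbitrarily small.

**Lower bounds.** We combine random subcubes, as in [RS09], with moment matching [RRSS09, Val11]. Fix $r\ge1$, $0<c<c'$, and $\theta>0$. Set $m=\lceil2^{cn}\rceil$ and $M=2^{c'n}$. Choose a positive integer $L$ with $(L+2)(c'-c)>c'$.

For $B>1$, Lagrange interpolation gives coefficients $c_j$ such that $f(0)=\sum_{j=0}^Lc_jf(B^j)$ for every polynomial $f$ of degree at most $L$. As $B\to\infty$, we have $c_0\to1$ and $c_j\to0$ for $j\ge1$. Move the negative terms to the left and normalize. For a large constant $B$, this gives two finitely supported distributions $P,Q$ with the same first $L$ moments. Here $P$ is supported in $[1,B^L]$, while $Q$ is supported in $\{0\}\cup[1,B^L]$ and has $Q(0)\ge1-\theta/2$.

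A *random subcube* leaves each coordinate free independently with probability $2\beta_r$ and sets the others to one. Its uniform distribution is monotone and has expectation $\nu_r$. For $R\in\{P,Q\}$, form a random measure as follows. Start with $R(0)\nu_r$. For each $y>0$ in the support of $R$, add $\mathrm{Poi}(MR(y)/y)$ independent random subcubes, each carrying mass $y/M$ uniformly.

The total mass has mean one and variance $O(1/M)$. Normalize the measure to obtain a monotone distribution $\rho_R$, using the uniform distribution if the mass is zero.

With probability $1-o(1)$, the mixture $\rho_P$ has at most $2M$ components, whose weighted average dimension is $(2\beta_r+o(1))n$. Also with probability $1-o(1)$, the weight of $\nu_r$ in $\rho_Q$ is at least $1-\theta$. On these events,
$$2\beta_r-o(1)\le\frac{H(\rho_P)}n\le c'+2\beta_r+o(1),\qquad\frac{H(\rho_Q)}n\ge(1-\theta)(\kappa_r+2r\beta_r).\tag{2}$$

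Now observe a Poisson process whose intensity is $2m$ times the unnormalized measure. With probability $1-o(1)$, it supplies at least $m$ independent samples from $\rho_R$. Group the points by their subcube, treating each point from $\nu_r$ as a singleton. The numbers of groups of sizes $j=1,2,\dots$ are independent Poisson variables with means
$$\tau_j(R)=M\,\mathbb E_{y\sim R}\Big[e^{-\xi y}\,\frac{\xi^jy^{j-1}}{j!}\Big],\qquad\xi=\frac{2m}M,\quad 0^0=1 .$$
Given these numbers, each group consists of independent points from a fresh random subcube, whichever $R$ was used. Expand the exponential and cancel the matching moments. The total variation distance between the two observations is at most
$$\sum_{j\ge1}|\tau_j(P)-\tau_j(Q)|\le M\sum_{i\ge L+2}\frac{(2\xi B^L)^i}{i!}=o(1).$$
Thus $m$ samples cannot distinguish the two cases with constant advantage.

For small $\theta$, (2) shows that an estimator for item 1 distinguishes them if $r=1$ and $c'<\kappa_1-2\delta$. An estimator for item 2 does so if $r=\lambda^2$ and $c'<\kappa_r/r$. Given the output $q$ of a learner for item 3, estimate the loss of $(q+\nu_1)/2$ from $n^3$ further samples. With probability $2/3-o(1)$, the result lies in $[H(\rho)-1,H(\rho)+\delta n+2]$. This distinguishes the cases if $r=1$ and $c'<\kappa_1-\delta$. ∎

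### Proof of Theorem 2

We cover the typical strings by sets that are nearly as small as possible and have short descriptions. Descriptions are read by a fixed decoder that knows $n$ and $\gamma$ but not $\rho$. The sets are built one block of coordinates at a time. Extending a set by a block makes it slightly too large, and a spectral argument removes this excess before it accumulates.

Assume $\gamma\le1/2$ and set $K=\lceil\gamma^{-4}\rceil+1$. We prove the size bound with $30\gamma$ in place of $\gamma$, which suffices after rescaling. All asymptotic estimates depend only on $\gamma$.

We use two standard facts. First, if a distribution $\mu$ satisfies $\mu\le L\rho$ pointwise, then
$$0\le\mathbb E_\mu\iota_A-H_\mu(X_A\mid X_{-A})\le\log L.\tag{3}$$
Indeed, the difference is a conditional divergence, so it is at most $\mathrm{KL}(\mu\|\rho)$.

Second, for $\mu$ on $\{0,1\}^V$, let $A$ be a uniform $s$-subset of $V$ and let $i$ be uniform in $A$. Define
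$$g_\mu(s)=\mathbb E\,H_\mu(X_i\mid X_{-A})\qquad\text{and}\qquad\bar g_\mu(s)=\frac1s\,\mathbb E\,H_\mu(X_A\mid X_{-A}).$$
The function $g_\mu$ is non-decreasing with values in $[0,1]$. By the chain rule, $\bar g_\mu(s)$ is the average of $g_\mu(1),\dots,g_\mu(s)$. Hence $\bar g_\mu$ is non-decreasing and $\bar g_\mu\le g_\mu$.

The first lemma uses approximate one-bit predictors to find a small subspace that correlates with $\sqrt\mu$.

**Lemma 3.** *Let $|W|\le n$, and let $\nu$ be a distribution of full support on $\{0,1\}^W$. For each $i\in W$ and each $x_{-i}$, let $\pi_i(\cdot\mid x_{-i})$ be a distribution on $\{0,1\}$. There is a positive semidefinite matrix $\Phi$, indexed by $\{0,1\}^W$ and determined by $\nu,\pi,\gamma$, with these properties.*

*(a) For every $\Lambda\ge0$, at most $2^\Lambda$ eigenvalues of $\Phi$ are at most $\Lambda$.*

*(b) For every distribution $\mu$, the vector $\psi=\sqrt\mu$ satisfies*
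$$\langle\psi,\Phi\psi\rangle\le\mathrm{DTC}(\mu)+\mathrm{KL}(\mu\|\nu)+6\gamma n+2\gamma^{-3}\sum_i\mathbb E_\mu\,\mathrm{KL}\big(\mu(\cdot\mid x_{-i})\,\|\,\pi_i(\cdot\mid x_{-i})\big).$$

*Proof.* Let $P_i$ be block diagonal, with one $2\times2$ block for each $x_{-i}$. That block is the orthogonal projection onto $\sqrt{\pi_i(\cdot\mid x_{-i})}$. Define
$$\Phi=\operatorname{diag}\Big(\log\frac1{\nu(x)}-\sum_ih(\pi_i(1\mid x_{-i}))\Big)+\sum_i\big(3\gamma I+\gamma^{-3}(I-P_i)\big).$$

A *density matrix* is a positive semidefinite matrix of trace one. Its entropy $S(\cdot)$ is the Shannon entropy of its eigenvalues. Let $\omega$ be a real density matrix indexed by $\{0,1\}$, let $\pi$ be a distribution on $\{0,1\}$, and put $\eta=1-\langle\sqrt\pi,\omega\sqrt\pi\rangle$.

The entropy $S(\omega)$ is at most the entropy of the diagonal in any orthonormal basis, so $S(\omega)\le h(\eta)$. Also $|\omega_{11}-\pi(1)|\le\sqrt\eta$. For rank-one $\omega$, this is the inequality $|\cos^2a-\cos^2b|\le|\sin(a-b)|$, and the general case follows by averaging. Using $|h(a)-h(b)|\le h(|a-b|)\le2\sqrt{|a-b|}$ and the AM–GM inequality, we obtain
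$$|h(\omega_{11})-h(\pi(1))|+S(\omega)\le4\eta^{1/4}\le3\gamma+\gamma^{-3}\eta.\tag{4}$$

Now let $\Gamma$ be a real density matrix indexed by $\{0,1\}^W$, with diagonal $p$. For $J\subseteq W$, let $\mathcal E_J$ set to zero all entries $(x,y)$ with $x_J\ne y_J$. These maps commute, and they are completely positive and trace preserving. Lindblad's theorem [Lin75] states that applying such a map to both arguments cannot increase the relative entropy $\operatorname{tr}\Gamma(\log\Gamma-\log\Gamma')$.

For $\Gamma'=\mathcal E_i\Gamma$, the relative entropy equals $S(\mathcal E_i\Gamma)-S(\Gamma)$. Order $W$ and apply $\mathcal E_{>i}$ to the pair $\mathcal E_{<i}\Gamma,\ \mathcal E_{\le i}\Gamma$. This gives
$$S(\mathcal E_{\le i}\Gamma)-S(\mathcal E_{<i}\Gamma)\ge S(\mathcal E_W\Gamma)-S(\mathcal E_{W\setminus i}\Gamma).$$
The matrix $\mathcal E_{W\setminus i}\Gamma$ has $2\times2$ blocks $p(x_{-i})\,\omega$, where each $\omega$ is a density matrix depending on $x_{-i}$. By (4), the right side is
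$$\mathbb E_p[h(\omega_{11})-S(\omega)]\ge\mathbb E_p\,h(\pi_i(1\mid x_{-i}))-3\gamma-\gamma^{-3}\operatorname{tr}\Gamma(I-P_i).$$
The left sides sum over $i$ to $H(p)-S(\Gamma)$. Since $H(p)\le\mathbb E_p\log(1/\nu)$, we conclude that
$$S(\Gamma)\le\operatorname{tr}\Gamma\Phi .$$
Taking $\Gamma$ of rank one shows that $\Phi$ is positive semidefinite. Taking the normalized projection onto the eigenvectors with eigenvalue at most $\Lambda$ proves (a).

For (b), take $\Gamma=\psi\psi^{\mathsf T}$. Each $\omega$ is then the projection onto $\sqrt{\mu(\cdot\mid x_{-i})}$. Its value of $\eta$ is at most the corresponding divergence in (b), because $1-\langle\sqrt a,\sqrt b\rangle^2\le\mathrm{KL}(a\|b)$ for distributions $a,b$. Use (4) to replace $h(\pi_i(1\mid x_{-i}))$ by $h(\mu(1\mid x_{-i}))$ in $\operatorname{tr}\Gamma\Phi$. This gives (b). ∎

The second lemma obtains predictors from a set that is slightly too large and uses them to find a smaller set.

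**Lemma 4.** *Let $\ell\ge1$ be an integer with $K\ell\le|V|\le n$. Suppose that $\mu$ is supported in $U\subseteq\{0,1\}^V$ and that*
$$\log|U|\le H(\mu)+3\ell\qquad\text{and}\qquad\bar g_\mu(K\ell)-\bar g_\mu(\ell)\le2\gamma^4 .$$
*Put $\Lambda=\lceil H(\mu)-|V|\bar g_\mu(\ell)\rceil$ and $N=|\operatorname{supp}\mu|$. There is a set $C$ with*
$$\mu(C)\ge\gamma/400\qquad\text{and}\qquad|C|\le(400/\gamma)\,2^\ell N$$
*that can be described, given $U$ and $\ell$, by $O(n+2^{\Lambda+24\gamma n})$ bits.*

*Proof.* Let $\nu$ be the average of the uniform distributions on $U$ and on $\{0,1\}^V$. Then $\mathrm{KL}(\mu\|\nu)\le4\ell$.

Choose a uniform set $A\subseteq V$ of size $\ell-1$, and let $W=V\setminus A$. For $i\in W$, define
$$\pi_i(\cdot\mid x_{W\setminus i})=\mathbb E_{s,A'}\ \nu(X_i=\cdot\mid x_{V\setminus A'}).$$
Here $s$ is uniform in $\{\ell+1,\dots,K\ell\}$, and $A'$ is a uniform $s$-subset of $V$ containing $A\cup\{i\}$.

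Average over $A$ and over a uniform $i\in W$. For each $s$, the pair $(A',i)$ is then a uniform $s$-set together with a uniform element of it. By the chain rule along a random order, the expected divergences between $\mu(X_i=\cdot\mid x_{V\setminus A'})$ and $\nu(X_i=\cdot\mid x_{V\setminus A'})$ for such pairs sum, over all sizes $s$, to $\mathrm{KL}(\mu\|\nu)$. By convexity, the average logarithmic loss of $\pi_i$ under $\mu$ is therefore at most
$$\frac{K\ell\,\bar g_\mu(K\ell)-\ell\,\bar g_\mu(\ell)+4\ell}{(K-1)\ell}\le\bar g_\mu(\ell)+8\gamma^4 .$$

The average of $H_\mu(X_i\mid X_{W\setminus i})$ is $g_\mu(\ell)\ge\bar g_\mu(\ell)$. So the average divergence of the predictors is at most $8\gamma^4$, and the marginal $\mu_W$ satisfies $\mathbb E_A\mathrm{DTC}(\mu_W)\le\Lambda+\ell$. Apply Lemma 3 with $\nu_W$ and these predictors. For some $A$, the vector $\psi=\sqrt{\mu_W}$ satisfies
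$$\langle\psi,\Phi\psi\rangle\le\Lambda+5\ell+22\gamma n\le\Lambda+23\gamma n .$$

Let $\Pi$ project onto the eigenvectors with eigenvalue at most $\Lambda+24\gamma n$. Its rank is at most $2^{\Lambda+24\gamma n}$. Since $0\le\Lambda\le n$, Markov's inequality gives $\|\Pi\psi\|^2\ge\gamma/25$. Fix a $1/2$-net of the unit sphere in the range of $\Pi$, of size at most $5^{\operatorname{rank}\Pi}$. Some unit vector $f$ in this net has $\langle f,\psi\rangle\ge\sqrt\gamma/10$.

The square $f^2$ is a probability distribution, so the set $C'=\{y:f(y)^2\ge\gamma/(400N)\}$ has at most $400N/\gamma$ points. By Cauchy–Schwarz,
$$\frac{\sqrt\gamma}{10}\le\langle f,\psi\rangle\le\sqrt{\mu_W(C')}+\frac{\sqrt\gamma}{20\sqrt N}\sum_y\psi(y)\le\sqrt{\mu_W(C')}+\frac{\sqrt\gamma}{20}.$$
Take $C=C'\times\{0,1\}^A$. It is specified by $A$, $\Lambda$, $N$, and the index of $f$ in the net. ∎

We now prove the following claim, from which the theorem follows by iteration.

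> **Claim.** Let $E\subseteq\{x:\rho(x)\ge4^{-n},\ d_\rho(x)\le D\}$ have $\rho(E)\ge n^{-3}/2$. There is a set $U$, described by at most $2^{D+28\gamma n}$ bits, and a subset of $E\cap U$ of mass at least $n^{-O(1)}$ on which $\log|U|\le\log(1/\rho(x))+\gamma^3n$.

**Step 1: Choosing the blocks.** Let $\mu_0=\rho(\cdot\mid E)$ and $J=\lceil\gamma^{-5}\rceil$. Consider the scales $K^j\lfloor n/K^{J+1}\rfloor$ for $0\le j<J$. Since $\bar g_{\mu_0}$ takes values in $[0,1]$, one of these scales, $\ell$, satisfies
$$\bar g_{\mu_0}(K\ell)-\bar g_{\mu_0}(\ell)\le\gamma^5 .$$
Note that $\ell=\Omega(n)$ and $K\ell\le\gamma^4n$.

Order the coordinates and cut them into blocks $B_1,\dots,B_T$ of length $\ell$, with the last possibly shorter. Thus $T=O(1)$. Put $V_t=B_t\cup\dots\cup B_T$. Call $t$ *long* if $|V_t|\ge K\ell$; at most $K$ indices are not long. Define
$$a_t(x)=\log\frac1{\rho(x_{B_t}\mid x_{-V_t})},\qquad b_t(x)=\iota_{B_t}(x),$$
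and, for long $t$,
$$u_t(x)=\mathbb E_{A\subseteq V_t,\,|A|=\ell}\ \iota_A(x),\qquad u'_t(x)=\mathbb E_{A\subseteq V_t,\,|A|=K\ell}\ \iota_A(x).$$
On $E$, all these statistics lie in $[0,2n]$. In particular, the function
$$F(x)=\sum_{t\text{ long}}\Big(\frac{u'_t(x)}{K\ell}-\frac{u_t(x)}\ell\Big)$$
satisfies $|F|=O(1)$ on $E$.

For a random ordering, (3) shows that the expectation of $\mathbb E_{\mu_0}F$ is at most $\gamma^5T+o(1)$. Fix an ordering that meets this bound. Then $F\le2\gamma^5T$ on a set of $\mu_0$-mass $\Omega(1)$. Partition that set by the integer parts of all the statistics. Some part $G$ has $\rho(G)\ge n^{-O(1)}$. From now on, $a_t,b_t,u_t,u'_t$ denote these integer parts on $G$, and $\mu=\rho(\cdot\mid G)$.

For long $t$, put $\Delta_t=u'_t/(K\ell)-u_t/\ell$. Apply (3) and the monotonicity of $\bar g$ within $V_t$, conditionally on $X_{-V_t}$. This gives $\Delta_t\ge-o(1)$. Also $\sum_t\Delta_t\le2\gamma^5T+o(1)$.

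Call $t$ *good* if it is long and $\Delta_t\le\gamma^4$, and *bad* otherwise. Let $j_t$ count the bad indices that are at least $t$. For large $n$,
$$\ell j_1\le K\ell+2\gamma T\ell+o(n)\le3\gamma n.\tag{5}$$

**Step 2: Dividing the budget among the blocks.** Choose a set $Z$ of size $k-1$ that maximizes $\sum_{i\notin Z}e_i$, where $e_i=H_\mu(X_i\mid X_{-(Z\cup\{i\})})$. Set $e_i=0$ on $Z$. Write
$$e(B)=\sum_{i\in B}e_i,\qquad\alpha_t=\sum_{s\ge t}a_s,\qquad D_t=\alpha_t-e(V_t).$$
By averaging and (3),
$$e([n])\ge n\bar g_\mu(k)-k\ge\mathbb E_\mu\big[\log(1/\rho)-d_\rho\big]-O(\sqrt n\log n)\ge\alpha_1-D-o(n).$$

Conditioning on at most $k$ further bits lowers entropy by at most $k$. Together with the chain rule, this gives, for every $B$,
$$H_\mu(X_B\mid X_{-B})\ge H_\mu(X_{B\setminus Z}\mid X_{-(B\cup Z)})-k\ge e(B)-k .$$
Expected logarithmic loss is at least conditional entropy. It follows that $\min\{a_t,b_t\}\ge e(B_t)-o(n)$ and, for long $t$, that $|V_t|u_t/\ell\ge e(V_t)-o(n)$. We have shown
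$$D_1\le D+o(n),\qquad(a_t-b_t)_+\le D_t-D_{t+1}+o(n),\qquad\alpha_t-|V_t|u_t/\ell\le D_t+o(n),\tag{6}$$
where the last inequality is for long $t$.

**Step 3: Building the set.** Let $\varepsilon=2^{-\sqrt n}$. For an assignment $v$ to $B_1\cup\dots\cup B_{t-1}$ of positive probability, write $\rho_v=\rho(\cdot\mid v)$ and $G_v=\{y:(v,y)\in G\}$. By downward induction on $t$, we construct $U_v\subseteq\{0,1\}^{V_t}$ such that:

- (i) $\rho_v(G_v\setminus U_v)\le2(T+1-t)\varepsilon$;
- (ii) $|U_v|\le2^{\alpha_t+\ell+o(n)}$;
- (iii) $U_v$ has a description of at most $2^{D_t+24\gamma n+\ell j_t+o(n)}$ bits.

There are only $O(1)$ levels, so the $o(n)$ terms may grow from one level to the next. For $t=T+1$, take the set containing the empty string.

*Suppose that $t$ is bad.* Let $U_v$ be the union of $\{w\}\times U_{vw}$ over all $w\in\{0,1\}^{B_t}$ with $G_{vw}\ne\emptyset$. Each such $w$ has $\rho(w\mid v)\ge2^{-a_t-1}$. There are therefore at most $\min\{2^{a_t+1},2^\ell\}$ of them. Properties (i)–(iii) follow from the induction hypothesis and (6).

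*Suppose that $t$ is good.* Call $(w,y)$ *captured* if $(w,y)\in G_v$ and $y\in U_{vw}$. The uncaptured part of $G_v$ has $\rho_v$-mass at most $2(T-t)\varepsilon$. Let $p(y)$ be the conditional probability of being captured, given $v$ and $y$. Every captured pair satisfies
$$\rho(w\mid v)\ge2^{-a_t-1}\ge2^{b_t-a_t-1}\rho(w\mid v,y).$$

Draw $M=\lceil2^{a_t-b_t+1}/\varepsilon\rceil$ independent values $w_1,\dots,w_M$ from the conditional law of $X_{B_t}$ given $v$. A fixed $y$ lies in none of the sets $U_{vw_j}$ with probability at most $e^{-p(y)/\varepsilon}$. Since $pe^{-p/\varepsilon}\le\varepsilon$, there is a choice of these values for which
$$U^0=\{0,1\}^{B_t}\times\bigcup_{j\le M}U_{vw_j}$$
misses at most $\varepsilon$ of the captured mass. By (6), the set $U^0$ meets the description bound (iii). Its size is at most $2^{\alpha_t+2\ell+o(n)}$, which exceeds the bound in (ii) by a factor $2^\ell$.

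To remove this factor, cover $G_v\cap U^0$ greedily. While its uncovered part $R$ has $\rho_v(R)>\varepsilon$, let $\sigma=\rho_v(\cdot\mid R)$. Applying (3) with $\rho_v$ in place of $\rho$ gives
$$H(\sigma)=\alpha_t\pm o(n),\qquad\bar g_\sigma(\ell)=\frac{u_t}\ell\pm o(1),\qquad\bar g_\sigma(K\ell)=\frac{u'_t}{K\ell}\pm o(1).$$
Moreover, $|\operatorname{supp}\sigma|\le2^{\alpha_t+T}$. Since $t$ is good and $\ell=\Omega(n)$, Lemma 4 applies to $\sigma$ and $U^0$. By (6), it applies with $\Lambda\le D_t+o(n)$.

The lemma supplies a set of size at most $2^{\alpha_t+\ell+O(1)}$ that covers a $\gamma/400$ fraction of the mass of $R$. After $O(\sqrt n)$ rounds, the uncovered mass is at most $\varepsilon$. Let $U_v$ be the union of the sets found. It satisfies (i) and (ii). Its description consists of that of $U^0$ followed by those from Lemma 4, so it also satisfies (iii).

At $t=1$, we obtain a set $U$ with $\rho(G\setminus U)\le2T\varepsilon=o(\rho(G))$. Every $x\in G$ has $\log(1/\rho(x))\ge\alpha_1$, so (ii) gives the required bound on $|U|$. Include $\ell$ and the ordering in the description. By (5) and (6), its length is at most $2^{D+28\gamma n}$. This proves the claim.

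**Step 4: From sets to a distribution.** Start with $E=\{x:\rho(x)\ge4^{-n},\ d_\rho(x)\le D\}$. Repeatedly remove the subset supplied by the claim, until the remaining mass is below $n^{-3}/2$. This takes $n^{O(1)}$ rounds. Let $q_1$ be the average of the uniform distributions on the resulting sets $U$, or the uniform distribution on the cube if there were no rounds. Every removed point satisfies $q_1(x)\ge2^{-\gamma^2n}\rho(x)$. If also $\rho(x)\le2^{-\gamma n}$, then $q_1(x)\ge\rho(x)^{1+\gamma}$.

There are at most $2^{\gamma n}$ points with $\rho(x)>2^{-\gamma n}$. Let $q_2$ assign each of them its probability rounded down to a power of two, and put the remaining mass on the all-ones string.

Set $q=(q_1+q_2)/2$. The points with $\rho(x)<4^{-n}$ have total mass at most $2^{-n}$, so $q$ has the property stated in the theorem. Its description has fewer than $2^{D+29\gamma n}$ bits. Take $\mathcal Q$ to be the family of all distributions with such descriptions. ∎

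## 2 Discussion and Related Work

Theorem 2 gives a learning guarantee for every distribution on bit strings. Repeat the likelihood argument in the proof of Theorem 1 with the uniform distribution in place of $\nu_r$. For fixed $\gamma>0$ and large $n$, it uses $2^{D+2\gamma n}$ samples and, with high probability, returns $\hat q$ with
$$\mathrm{KL}(\rho\|\hat q)\le n\Big(2\gamma+\Pr_{x\sim\rho}[d_\rho(x)>D]\Big).$$
The function $d_\rho$ vanishes for product distributions and never exceeds $\log(1/\rho)$. Its mean is $H(\rho)-n\bar g_\rho(k)\le\mathrm{DTC}(\rho)$.

The closest structural result we know is due to Austin [Aus20]. He showed that a distribution with dual total correlation $o(n)$ is close, in transportation distance, to a mixture of $2^{o(n)}$ product measures. Eldan [Eld18] gave a related decomposition under a gradient-complexity assumption. Our application needs dual total correlation that is linear in $n$, together with arbitrarily small error per bit and the exact leading constant. Theorem 2 achieves this by allowing models that are more general than mixtures of products.

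Several steps of the proof adapt known ideas. Sampling representative block values is a form of Wyner's soft covering [Wyn75]. Splitting a set into parts with nearly uniform sections appears in [ANSTV07]. Bounding the dimension of a low-energy eigenspace and enumerating a net in it follows the approach of Arora, Barak, and Steurer [ABS15]. The quantity $H(p)-S(\Gamma)$ in Lemma 3 is the relative entropy of coherence [BCP14], and our bound on it is a variant of its known superadditivity. Lemma 4 squares a truncated orthogonal expansion to get a non-negative approximation and controls it by Cauchy–Schwarz. Lee, Mehrotra, and Zampetakis [LMZ26] use this device for Hermite expansions.

Other work on monotone distributions concerns testing. Aliakbarpour et al. [AGPRY19] prove exponential lower bounds for testing monotonicity on the cube, and Lee et al. [LNQR26] study unate distributions. Learning in total variation [RV20] is also a different task from ours, since a divergence of $\delta n$ is compatible with total variation distance close to one.

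Two questions remain. Our estimator searches a doubly exponential family, and we do not know whether the same exponents can be reached in time polynomial in the sample size. Our argument also treats fixed $\delta$, and it does not determine the sample complexity of estimating entropy to a constant number of bits.
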